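# Boundedness Relations in Linear Programs with Infinitely Many Variables: A Single Excluded Minor

Claude

*Autonomous unpublished manuscript*

Clark's theorem, by which two consistent dual linear programs cannot both have bounded feasible sets, is valid for infinitely many constraints. We determine how far it extends to infinitely many variables, in Haar's duality, when the objective and each constraint involve finitely many of them. Given a connected graph of permitted interactions between the variables, the theorem holds for all data if, and only if, the graph excludes one minor: the ray whose edges all have infinite multiplicity. The same condition governs the boundedness criteria for the primal feasible and optimal sets. We also construct a row- and column-finite program for which Clark's theorem fails even if multipliers of infinite support are admitted.

## 1. INTRODUCTION

Let $J$ and $T$ be nonempty sets of any cardinality, and let $E=R^{(J)}$ be the space of real functions on $J$ with finite support. Given $a_t,c\in E$ and $b_t\in R$, we study the problems

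$$\operatorname{Inf} c'x\quad\text{s.t. } a_t'x\ge b_t,\quad t\in T,\qquad x\in R^J,\tag{P}$$

$$\operatorname{Sup}\sum_{t\in T}\lambda_tb_t\quad\text{s.t. }\sum_{t\in T}\lambda_ta_t=c,\qquad\lambda\in R_+^{(T)}.\tag{D}$$

We write $F$ and $\Lambda$ for their feasible sets, $v(\mathrm P)$ and $v(\mathrm D)$ for their values, and $F^*$ for the optimal set of (P). The constraint system of (P) is $\sigma$, and $M$ is the convex cone generated by the $a_t$. Further,

$$F_0=\{x: a_t'x\ge0,\ t\in T\},\qquad \Lambda_0=\Big\{\lambda\in R_+^{(T)}:\sum_t\lambda_ta_t=0\Big\},$$

and $I_0$ is the set of indices $t$ such that $a_t'x=0$ on $F_0$.

A subset of $R^J$ is *bounded* if it is nonempty and each coordinate is bounded on it. A subset of $R_+^{(T)}$ is *bounded* if it is nonempty and all coordinates have a common bound on it. These choices do not affect our results on Clark's theorem, because the positive result produces half-lines and the examples produce singletons.

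The boundedness relations of ordinary linear programming are due to Clark [2] and Williams [16]. Eckhardt [5] extended them to a class of semi-infinite programs. Duffin [4] and Karney [9] proved Clark's theorem for convex programs, and Kortanek and Strojwas [11] considered other notions of boundedness. For a later treatment of primal and dual boundedness with $J$ finite, see [1].

Our starting point is the paper of Goberna [6], where $J$ is finite. Three of its theorems need no regularity assumption on $\sigma$: the criterion $M=E$ for the boundedness of $F$, Clark's theorem, and the criterion $c\in\operatorname{int}M$ for the boundedness of $F^*$ [6, Theorems 2.1, 2.3, 4.1]. The hypothesis that remains to be weakened is the finiteness of $J$. It cannot simply be dropped, since in infinite dimension a proper convex set need not lie in a half-space (Klee's ubiquitous sets [10]). On the other hand, programs with infinitely many variables and finitely supported constraints are the usual models of infinite horizon planning. Their duality has been studied, for objectives of infinite support, under transversality and regularity conditions on the data [14, 15]. We ask what can be guaranteed from the positions of the nonzero coefficients alone.

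Graphs may have parallel edges, but no loops. A system $\sigma$ is *carried* by a graph $G$ with vertex set $J$ if, for all distinct $i,j\in J$:

- when $x_i$ and $x_j$ occur together in some inequality, $G$ has an edge $ij$;
- when they occur together in infinitely many inequalities, $G$ has infinitely many edges $ij$.

Inequalities in one variable are unrestricted. A set of vertices is *connected* if it induces a connected subgraph. Two disjoint connected sets joined by infinitely many edges form a *heavy pair*. A *heavy ray* is a sequence $X_1,X_2,\dots$ of pairwise disjoint connected sets in which every two consecutive terms form a heavy pair. Thus $G$ contains a heavy ray exactly when it has the minor described in the abstract.

We prove that, for a connected graph $G$, each of the three theorems of [6] extends to all systems carried by $G$ if, and only if, $G$ contains no heavy ray (Theorems 2.6 and 4.1). In particular, they hold for staircase programs with a bounded number of variables and finitely many constraints per stage, while they fail on the binary scenario tree with two variables per node. For Williams' complementarity theorem the obstruction is a heavy pair (Theorem 3.1). Section 5 shows that enlarging the space of multipliers does not restore Clark's theorem.

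Some further notation is needed. The unit vectors of $E$ and $R^{(T)}$ are $e_j$ and $\delta_t$. For $U\subset J$, $E_U$ is the space of vectors supported in $U$, and $G[U]$ is the subgraph induced by $U$. We identify $R^J$ with the space of all linear functionals on $E$. We write $c\in\operatorname{core}M$ if, for each $y\in E$, $c+\varepsilon y\in M$ for all small $\varepsilon\ge0$.

For graph theory, including the theorems of König, Menger and Ramsey, we refer to [3]. A *ray* is a one-way infinite path. A graph is *locally finite* if each vertex is an end of finitely many edges. A *block* is a maximal connected subgraph without a cutvertex; it is called *infinite* if it has infinitely many edges. Two parallel edges count as a cycle. Two distinct edges belong to the same block exactly when they lie on a common cycle, and a path whose ends are in a block lies in that block.

We shall rely on four known results.

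THEOREM 1.1. *Let $N$ be a convex cone and $L$ a subspace of a real vector space, with $N+L$ the whole space. Every linear functional on $L$ which is nonnegative on $N\cap L$ has a linear extension to the whole space which is nonnegative on $N$.*

This is the extension theorem of M. Riesz [13].

THEOREM 1.2. *Let $N\subset E$ be a convex cone, $L=N\cap(-N)$, and $Z$ a finite subset of $N\setminus L$. Then some $x\in R^J$ vanishes on $L$ and is positive on $Z$.*

Since the convex hull of $Z$ misses $L$, this is Gordan's theorem applied in $E/L$.

In a rooted tree we write $w<v$ if $w$ is a proper ancestor of $v$, and we let $U_v$ consist of $v$ and its descendants. A rooted spanning tree of $G$ is *normal* if the ends of every edge of $G$ are comparable. In that case the neighbors of $U_v$ outside $U_v$ are ancestors of $v$, the components of $G[U_v\setminus\{v\}]$ are the sets $U_z$ with $z$ a child of $v$, and every connected set is contained in $U_q$ for one of its elements $q$.

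THEOREM 1.3. *A connected graph which contains no subdivision of the infinite complete graph $K_{\aleph_0}$ has a normal spanning tree.*

This is due to Halin [8]. Two rays are *equivalent* if, after the deletion of any finite set of vertices, they have tails in the same component.

THEOREM 1.4. *A graph which contains $k$ disjoint rays for every $k$ contains infinitely many disjoint rays. A graph which contains infinitely many disjoint equivalent rays has the $\mathbb N\times\mathbb N$ grid as a minor.*

(See Halin [7] or [3, Section 8.2].)

## 2. BOUNDEDNESS OF THE FEASIBLE SETS

We begin with the construction. When all the sets $X_k$ are single vertices, its mechanism is that of the familiar lexicographic cone.

THEOREM 2.1. *A connected graph $G$ with a heavy ray carries a homogeneous system, with integer coefficients and at most two variables in each inequality, such that*:

(I) $F=\{0\}$.

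(II) *Every finite subsystem has a strict solution whose coordinates are all positive.*

(III) $\Lambda$ *is a singleton for some* $c\ne0$.

*Proof.* Let $X_1,X_2,\dots$ be a heavy ray. By adding each component of the rest of $G$ to an adjacent $X_k$, we make these sets a partition of $J$. By merging the first two, we may suppose $|X_1|\ge2$.

Choose a spanning tree of each $G[X_k]$, with root $r_k$, and let $h(j)$ be the distance from $j$ to the root of its tree. For each $k$ choose a sequence of distinct edges between $X_k$ and $X_{k+1}$. The system consists of the inequalities

$$x_j\ge0,\qquad j\in J,\tag{2.1}$$

$$2x_i-x_j\ge0\tag{2.2}$$

for each ordered pair $(i,j)$ of neighbors in one of the trees, and

$$x_j-m\,2^{h(i)+h(j)}x_i\ge0\tag{2.3}$$

whenever $ij$, with $i\in X_k$ and $j\in X_{k+1}$, is the $m$th edge of the $k$th sequence. It is carried by $G$.

(I) By (2.2), $2^{-h(j)}x_{r_k}\le x_j\le2^{h(j)}x_{r_k}$ for $j\in X_k$. Then (2.3) gives $x_{r_{k+1}}\ge m\,x_{r_k}\ge0$ for every $m$. Hence $x_{r_k}=0$ for all $k$, and $x=0$.

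(II) For $\rho>0$ put $x^\rho_j=\rho^k$ on $X_k$. This vector satisfies (2.1) and (2.2) strictly. It satisfies any given inequality (2.3) strictly when $\rho$ is large.

(III) Let $pq$ be an edge of the first tree, $s$ the index of the inequality $2x_p-x_q\ge0$, and $c=a_s$. Obtain $y^\rho$ from $x^\rho$ by doubling the coordinates on the side of $q$ of that edge in the first tree. Then $a_s'y^\rho=0$, while each other inequality is strict for large $\rho$. If $\lambda\in\Lambda$, the identity $0=c'y^\rho=\sum_t\lambda_ta_t'y^\rho$ forces $\operatorname{supp}\lambda\subset\{s\}$. Thus $\Lambda=\{\delta_s\}$. □

To show that there is no other obstruction we need four lemmas. Call a system *exceptional* if $F_0=\{0\}$ and $M\ne E$. The right-hand sides play no role here, and we take them to be zero.

Let $\sigma$ be exceptional and $U\subset J$. Setting the variables outside $U$ equal to zero gives a system $\sigma|U$, which is carried by $G[U]$ and has no nonzero solution. We call $U$ *live* if $\sigma|U$ is exceptional, that is, if $M+E_{J\setminus U}\ne E$. Every superset of a live set is live.

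LEMMA 2.2. *Let $\sigma$ be an exceptional system carried by $G$.*

(I) *If $U$ is live and $X$ is finite, then $G[U\setminus X]$ has a live component.*

(II) *Let $K\subset J$ be nonempty. Suppose that no component of $G-K$ is live, and that each has exactly one neighbor in $K$. Then $G[K]$ carries an exceptional system.*

*Proof.* (I) Let $N\ne E$ be a convex cone containing $M$. We claim that $N+Re_j\ne E$ for every $j$. Otherwise $N$ would not contain the whole line $Re_j$, so one of the functionals $re_j\mapsto\pm r$ would be nonnegative on $N\cap Re_j$. Theorem 1.1 would extend it to a nonzero element of $F_0$.

Applying the claim finitely many times, we see that $U\setminus X$ is live. Each coefficient vector of $\sigma|(U\setminus X)$ is supported in a single component $Q$ of $G[U\setminus X]$. The cone of this system is therefore the sum of the cones of the systems $\sigma|Q$, and one of these differs from $E_Q$.

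(II) Let $\tau$ be the system in the variables of $K$ whose coefficient vectors are $0$, those $a_t$ which lie in $E_K$, and those vectors $\pm e_j$, $j\in K$, which lie in $M$. It is carried by $G[K]$. If its cone were $E_K$, then $M+E_K=M\ne E$. So $J\setminus K$ would be live, and by (I) it would have a live component.

It remains to show that any solution $x\in R^K$ of $\tau$ is zero. Let $Q$ be a component of $G-K$, with neighbor $v$, and put $N=M\cap E_{Q\cup\{v\}}$. Every $a_t$ whose support meets $Q$ belongs to $N$. As $Q$ is not live, $N+Re_v=E_{Q\cup\{v\}}$. By the definition of $\tau$, the functional $re_v\mapsto rx_v$ is nonnegative on $N\cap Re_v$. Theorem 1.1 therefore gives values for the variables of $Q$ which, together with $x_v$, satisfy every inequality involving $Q$. Doing this for all $Q$ extends $x$ to an element of $F_0$. Hence $x=0$. □

LEMMA 2.3. *Let $\sigma$ be carried by a graph $G$ whose blocks are all finite. If $a\in E\setminus M$, then $a'x<0$ for some $x\in F_0$. In particular, $\sigma$ is not exceptional.*

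*Proof.* Adding an edge merges only finitely many blocks. We may therefore suppose that the vertices of $\operatorname{supp}a$ are pairwise adjacent. Then the support of $a$, like that of each $a_t$, lies in a block.

The cone $M+R_+(-a)$ does not contain $a$. By Zorn's lemma it lies in a convex cone $N$ which is maximal subject to $a\notin N$. We have $N\cup(-N)=E$. Indeed, if neither $y$ nor $-y$ were in $N$, maximality would give $a=n_1+r_1y=n_2-r_2y$ with $n_i\in N$ and $r_i>0$, whence $a\in N$.

Put $L=N\cap(-N)$, and give a vector the sign $+$, $0$ or $-$ according as it lies in $N\setminus L$, $L$ or $(-N)\setminus L$. For a block $B$, consider the vector $a$, the vectors $e_j$ with $j\in B$, and those $a_t$ whose support lies in $B$ and has at least two elements. These are finitely many. By Theorem 1.2, some functional $x^B$ takes on each of them a value of the prescribed sign.

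In each component of $G$ the blocks and cutvertices form a tree, which we root at a block. Moving away from the root, multiply each $x^B$ by a positive number so that it agrees with its predecessor at their common cutvertex. This is possible because the two values have the same sign. We obtain $x\in R^J$ which coincides on every block $B$ with a positive multiple of $x^B$. It has the prescribed sign on $a$, on every $e_j$ and on every $a_t$. Thus $x\in F_0$ and $a'x<0$. □

LEMMA 2.4. *Let $G$ be connected and locally finite, and suppose that for some integer $d$ it does not contain $d+1$ disjoint rays. Then $G$ carries no exceptional system.*

*Proof.* Suppose that $\sigma$ is exceptional. The set $J$ is countable, and it is infinite by Lemma 2.2(I). After discarding trivial inequalities and repeated inequalities in one variable, each variable occurs in finitely many inequalities.

Let $X\subset J$ be finite and nonempty, and let $D_m$ be the set of vertices at distance $m$ from $X$. If there were $d+1$ disjoint paths from $X$ to $D_m$ for every $m$, König's lemma would give $d+1$ disjoint rays. By Menger's theorem, for some $m$ a set $S$ of at most $d$ vertices meets every such path. The union of $S$ with the components of $G-S$ meeting $X$ is a finite set containing $X$, and only the vertices of $S$ can have neighbors outside it.

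Hence there are finite sets $Y_1\subset Y_2\subset\cdots$ with union $J$, and sets $S_k\subset Y_k$ with $|S_k|\le d$, such that no edge joins $Y_k\setminus S_k$ to $J\setminus Y_k$. Define

$$M_k=M+E_{Y_k},\qquad L_k=M_k\cap(-M_k),$$

$$T_k=\{t:a_t\in E_{Y_k}\},\qquad P_k=\{t:a_t\notin L_k\}.$$

The spaces $L_k$ increase, and the finite sets $T_k$ increase to $T$. Color each pair $k<l$ with the number $\dim(L_k\cap E_{S_l})\in\{0,\dots,d\}$. By Ramsey's theorem we may pass to a subsequence on which the color is constant. After renumbering,

$$L_k\cap E_{S_{k+1}}=L_1\cap E_{S_{k+1}},\qquad k\ge1.\tag{2.4}$$

We claim that

$$P_1\setminus T_{k+1}\subset P_k.\tag{2.5}$$

Let $s\notin T_{k+1}$ and $a_s\in L_k$. Then $\sum_t\lambda_ta_t\in E_{Y_k}$ for some $\lambda\in R_+^{(T)}$ with $\lambda_s>0$. This relation shows that $a_t\in L_k$ for all $t\in\operatorname{supp}\lambda$, so that

$$z=\sum_{t\notin T_{k+1}}\lambda_ta_t\in L_k.$$

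The vector $z$ is supported in $Y_{k+1}$, because the full sum and the omitted terms are. Each of its terms vanishes on $Y_{k+1}\setminus S_{k+1}$. Hence $z\in E_{S_{k+1}}$, and (2.4) gives $-z\in M_1$. It follows that $-a_s\in M_1$, that is, $s\notin P_1$. This proves (2.5).

By Theorem 1.2 there is $y^k\in R^J$ which vanishes on $L_k$ and satisfies $a_t'y^k>0$ for $t\in P_k\cap T_{k+2}$. In particular, $y^k_j=0$ for $j\in Y_k$, and $a_t'y^k\ge0$ for all $t\in T_{k+2}$. Put $x^1=y^1$ and $x^k=x^{k-1}+\rho_ky^k$. We can choose $\rho_k>0$ successively so that

$$a_t'x^k>0,\qquad t\in P_1\cap T_{k+2}.$$

Indeed, for $t\in T_{k+1}$ this follows from the preceding step. The remaining indices are finitely many and belong to $P_k$ by (2.5), so a large $\rho_k$ will do.

Every coordinate of $x^k$ is eventually constant. The limit $x$ satisfies $a_t'x>0$ for $t\in P_1$ and $a_t'x=0$ for $t\notin P_1$. Since $F_0=\{0\}$, we conclude that $P_1=\varnothing$. Then $M_1$ is a subspace, and it is proper by Lemma 2.2(I). A nonzero functional vanishing on it belongs to $F_0$, a contradiction. □

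The last lemma concerns graphs only, and we claim no novelty for it.

LEMMA 2.5. *In a connected graph, let $u$ and $v$ be the ends of a path which has an edge in an infinite block. Then there is a heavy pair $(X,Y)$ with $u\in X$ and $v\in Y$.*

*Proof.* Add a new edge $g_1=uv$. It lies in an infinite block. It suffices to find the pair in the enlarged graph, since $g_1$ will join $X$ to $Y$. Take a spanning tree containing $g_1$, and let $C_f$ be the fundamental cycle of an edge $f$ outside the tree. Define a bipartite graph $\Phi$ on the set of edges by joining each such $f$ to the tree edges of $C_f$.

Every cycle $C$ is a sum modulo 2 of cycles $C_f$, each of which lies in one component of $\Phi$. The part of $C$ in a given component thus has even degrees, and so is empty or all of $C$. Consequently, the component of $g_1$ in $\Phi$ contains the block of $g_1$ and is infinite.

If this component has a vertex of infinite degree, necessarily a tree edge, take a shortest path $g_1,f_1,g_2,\dots,g_m$ from $g_1$ to the set of such vertices. Otherwise König's lemma gives a ray $g_1,f_1,g_2,\dots$ whose initial segments are shortest paths. In both cases $C_{f_i}$ contains $g_i$ and $g_{i+1}$, and no other $g_l$.

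Split the vertices into two classes $X\ni u$ and $Y$ so that the tree edges between them are exactly the $g_i$. An edge $f$ outside the tree joins $X$ to $Y$ exactly when $C_f$ contains an odd number of the $g_i$. Deleting $g_i$ and $g_{i+1}$ from $C_{f_i}$ thus leaves one path in $X$ and one in $Y$, each joining an end of $g_i$ to an end of $g_{i+1}$. Every vertex is joined within its class, along the tree, to an end of some $g_i$. So $X$ and $Y$ are connected.

If the $g_i$ are infinitely many, the pair is heavy. Otherwise infinitely many cycles $C_f$ contain $g_m$, while only finitely many contain one of $g_1,\dots,g_{m-1}$, and the pair is again heavy. □

THEOREM 2.6. *Let $G$ be a connected graph. The following statements are equivalent, where each of* (II)–(V) *is asserted for all systems carried by $G$ and all $c\in E$*:

(I) $G$ *contains no heavy ray.*

(II) *If $F_0=\{0\}$, then $M=E$.*

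(III) *If $F$ is bounded, then each coordinate is bounded on the feasible set of some finite subsystem.*

(IV) *If $I_0=T$, then $\bigcup_{\lambda\in\Lambda_0}\operatorname{supp}\lambda=T$.*

(V) *At most one of the sets $F$ and $\Lambda$ is bounded.*

*Proof.* Theorem 2.1 gives (III) → (I) and (V) → (I). We prove (II) → (III), then (II) → (IV) → (V), and finally (I) → (II).

(II) → (III) If $F$ is bounded, then $F_0=\{0\}$, because $F+F_0\subset F$. Thus $\pm e_j\in M$. The finitely many inequalities used to represent these two vectors bound $x_j$.

(II) → (IV) Let $L$ be the span of the $a_t$, and choose $U\subset J$ with $E=L\oplus E_U$. Append the inequalities $\pm x_j\ge0$, $j\in U$. The enlarged system is carried by $G$. If $I_0=T$, its homogeneous solutions vanish on $L$ and on $E_U$, and so are zero. By (II), $M+E_U=E$, whence $M=L$. Thus $-a_s\in M$ for every $s$, which gives $\lambda\in\Lambda_0$ with $\lambda_s>0$.

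(IV) → (V) If $F$ is bounded, then $F_0=\{0\}$ and $I_0=T$. Hence $\Lambda_0\ne\{0\}$, and $\Lambda$ is empty or contains a half-line.

(I) → (II) Suppose that $G$ has no heavy ray and carries an exceptional system $\sigma$. A subdivision of $K_{\aleph_0}$ contains a heavy ray, as one sees by dividing its branch vertices into infinitely many infinite classes. By Theorem 1.3, $G$ therefore has a normal spanning tree.

Call a vertex $v$ *live* if $U_v$ is live. The root is live, and so is every ancestor of a live vertex. By Lemma 2.2(I), every live vertex has a live child. We denote the parent of $v$ by $v^-$.

*Step 1. There is a live vertex $u$ such that, whenever $u\le w<v$ and $v$ is live, no edge of the tree path from $w$ to $v^-$ lies in an infinite block of $G[U_w\setminus U_v]$.*

Suppose not. Then for every live $u$ there are a live $v>u$ and a heavy pair $(X,Y)$ in $U_u\setminus U_v$ with $u\in X$ and $v^-\in Y$. To see this, apply Lemma 2.5 in the connected graph $G[U_w\setminus U_v]$, and add to $X$ the tree path from $u$ to $w$. Iteration gives live vertices $u_1<u_2<\cdots$ and heavy pairs $(X_k,Y_k)$ in the disjoint sets $U_{u_k}\setminus U_{u_{k+1}}$, with $u_k\in X_k$ and $u_{k+1}^-\in Y_k$. Then $X_1,\ Y_1\cup X_2,\ Y_2\cup X_3,\dots$ is a heavy ray.

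Fix such a vertex $u$. For live $w\ge u$, put $H_w=G[U_w]$.

*Step 2. Let $v>w$ be live, and let $\pi$ be the tree path from $w$ to $v$. If a block $B$ of $H_w$ contains an edge of $\pi$, then only finitely many edges of $B$ have no end in $U_v$.*

By Step 1, it suffices to show that each such edge $e$ lies in the same block of $G[U_w\setminus U_v]$ as one of the finitely many edges of $\pi-v$. This is clear if both ends of $e$ are on $\pi$.

Otherwise $e$ has an end in a component $U_z$ of $H_w-\pi$, where $z$ is incomparable with $v$. The set $U_z$ misses $U_v$, and its outside neighbors in $H_w$ lie on $\pi-v$. A cycle through $e$ and an edge of $\pi$ has at least two vertices outside $U_z$. It therefore contains a path through $e$ with inner vertices in $U_z$ and with two distinct ends on $\pi-v$. Closing this path along $\pi-v$ gives a cycle of $G[U_w\setminus U_v]$ through $e$ and an edge of $\pi-v$.

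Now let $K_w$ be the union of those blocks of $H_w$ which contain a tree edge with both ends live.

*Step 3. The graph $K_w$ carries an exceptional system.*

This graph is connected and contains every live vertex of $U_w$. No path of $H_w$ joins two distinct vertices of $K_w$ while having its edges and inner vertices outside $K_w$. For such a path would form a cycle with a path of $K_w$, and would lie in one of the chosen blocks. Thus $K_w$ is an induced subgraph, and each component $Q$ of $H_w-K_w$ has exactly one neighbor in it.

Moreover, $Q\subset U_q$ for some $q\in Q$. Since $q$ is not live, neither is $Q$. Lemma 2.2(II), applied to $\sigma|U_w$, gives the assertion.

*Step 4. For a suitable live $w\ge u$, the graph $K_w$ satisfies the hypotheses of Lemma 2.4.*

By Step 3 and Lemma 2.3, $K_u$ has an infinite block $B$. It contains a tree edge $v_0^-v_0$ with $v_0$ live. By Step 2, for each live $v\ge v_0$, all but finitely many edges of $B$ have an end in $U_v$. But if $v$ and $z$ are incomparable, no edge meets both $U_v$ and $U_z$. Hence the live vertices of $U_{v_0}$ are pairwise comparable, and they form a ray $v_0,v_1,\dots$ of the tree.

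The sets $W_k=U_{v_k}$ are connected and decrease to the empty set. Let $D$ be the set of vertices having neighbors in every $W_k$. Any two vertices of $D$ can be joined by a path whose inner vertices avoid a prescribed finite set. If $D$ were infinite, we could build a subdivision of $K_{\aleph_0}$ one branch vertex at a time. So $D$ is finite. Choose $m$ with $D\cap W_m=\varnothing$, and put $w=v_m$.

Let $k>m$. A block of $K_w$ either lies in $W_k$ or contains an edge of the tree path $v_m\dots v_k$, because it contains the tree path between any two of its vertices. By Step 2,

$$K_w\text{ has only finitely many edges with no end in }W_k.\tag{2.6}$$

For large $k$, a given vertex of $K_w$ is outside $W_k$ and has no neighbor in it. So (2.6) shows that $K_w$ is locally finite. It also shows that $K_w-W_k$ is finite, since only the vertices $v_m,\dots,v_{k-1}$ of this graph can have neighbors in $W_k$.

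Every ray of $K_w$ therefore has a tail in each $W_k$, and all these rays are equivalent in $G$. The rows of a grid minor would form a heavy ray. By Theorem 1.4, there is a finite bound on the number of disjoint rays in $K_w$. This proves Step 4.

Steps 3 and 4 together contradict Lemma 2.4. □

COROLLARY 2.6.1. *Let $J$ be the disjoint union of finite sets $J_0,J_1,J_2,\dots$, with $J_k\ne\varnothing$ for $k\ge1$. Consider the systems in which each inequality involves only variables of $J_0\cup J_k\cup J_{k+1}$ for some $k\ge1$, and each variable outside $J_0$ occurs in finitely many inequalities. Each of* (II)–(V) *holds throughout this class if, and only if, $\liminf_k|J_k|<\infty$.*

*Proof.* Let $G$ join any two vertices of $J_0$ by infinitely many edges, and any other two vertices lying in a common set $J_0\cup J_k\cup J_{k+1}$ by one edge. This graph carries the whole class. If it has a heavy ray, the system of Theorem 2.1 belongs to the class. So we need only show that $G$ has a heavy ray exactly when $|J_k|\to\infty$.

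All but finitely many terms of a heavy ray miss $J_0$. These terms are infinite, because their vertices have finite degree. Being connected, each of them meets $J_k$ for all large $k$. Hence $|J_k|\to\infty$.

Conversely, let $|J_k|\ge i$ for $k\ge k_i$. Number the elements of each stage, and let $X_i$ consist of the $i$th elements of the $J_k$ with $k\ge k_i$. These sets form a heavy ray. □

*Remarks.*

(1) Connectedness is needed only for the construction. By Lemma 2.2(I), if $G$ carries an exceptional system, then so does one of its components.

(2) A graph without rays has no heavy ray. This covers the case of finite $J$ treated in [6]. It also covers two-stage programs with any number of scenarios and constraints, provided that the first stage and each scenario have finitely many variables.

(3) Corollary 2.6.1 does not extend to branching stages. Suppose that each node of a scenario tree is linked to its parent by finitely many inequalities. With one variable per node the system is carried by a tree, and Theorem 2.6 applies. With two variables per node, Clark's theorem fails even for stationary data.

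EXAMPLE 2.1. For each finite binary word $\nu$ take variables $p_\nu,q_\nu$ and the constraints

$$p_\nu\ge0,\quad q_\nu\ge p_\nu,\quad p_{\nu0}\ge2p_\nu,\quad q_\nu\ge q_{\nu0},\quad p_{\nu1}\ge q_\nu.$$

Appending $k$ zeros to $\nu$ gives $2^kp_\nu\le q_\nu$. Thus all $p_\nu$ vanish, and then so do all $q_\nu$. Hence $F=\{0\}$.

Order the variables first by the number of ones in $\nu$. Within each class put the $p_\nu$ first, by increasing length of $\nu$, and then the $q_\nu$, by decreasing length. Each constraint bounds a variable from below by zero or by a multiple of an earlier variable. So any finite subsystem has a solution with $p_\varnothing=0$ which is strict in every inequality other than $p_\varnothing\ge0$. As in Theorem 2.1, $\Lambda$ is a singleton for the objective $p_\varnothing$.

## 3. BOUNDEDNESS OF SLACKS AND MULTIPLIERS

For finite $J$, Williams' complementarity theorem is proved in [6, Theorem 3.1] under the Farkas–Minkowski assumption on the homogeneous system. That assumption is statement (II) below. The preceding lemmas identify the graphs on which it can be omitted.

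THEOREM 3.1. *Let $G$ be a connected graph. The following statements are equivalent, where* (II) *and* (III) *are asserted for all systems carried by $G$ and all $c\in E$*:

(I) $G$ *contains no heavy pair.*

(II) *Every $a\in E$ with $a'x\ge0$ on $F_0$ belongs to $M$.*

(III) *If $F$ and $\Lambda$ are nonempty and $s\in T$, then exactly one of the functions $x\mapsto a_s'x$ on $F$ and $\lambda\mapsto\lambda_s$ on $\Lambda$ is bounded.*

*Proof.* (I) → (II) By Lemma 2.5 all blocks are finite, and Lemma 2.3 applies.

(II) → (III) If $s\in I_0$, then $-a_s\in M$. This bounds $a_s'x$ on $F$ and gives $\gamma\in\Lambda_0$ with $\gamma_s>0$, so that $\lambda_s$ is unbounded. If $s\notin I_0$, take $y\in F_0$ with $a_s'y>0$. Then $a_s'x$ is unbounded in the direction $y$, while $\lambda_s\le c'y/a_s'y$ on $\Lambda$.

(III) → (I) Let $(X_1,X_2)$ be a heavy pair, enlarged to a partition of $J$. Form (2.1)–(2.3) for these two sets, and take $c=0$. As before, $x_{r_1}=0$ on $F$. Every finite subsystem has a strict solution, so $\Lambda=\{0\}$. Both functions associated with the inequality $x_{r_1}\ge0$ are therefore bounded. □

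*Remark.* The theorems of Clark and Williams thus have different ranges. Staircase systems with two variables and finitely many constraints per stage always satisfy the first, but their graph contains a heavy pair, and they need not satisfy the second.

## 4. BOUNDEDNESS OF THE OPTIMAL SET

One half of the criterion for $F^*$ is a standard consequence of the extension theorem and holds on every graph.

LEMMA 4.1. *If $F\ne\varnothing$ and $c\in\operatorname{core}M$, then $F^*$ is bounded and $v(\mathrm P)=v(\mathrm D)$.*

*Proof.* Both problems are consistent, so $v=v(\mathrm D)$ is finite, and $v=0$ if $c=0$. Let $N\subset E\times R$ be the convex cone generated by the vectors $(a_t,b_t)$ and $(0,-1)$, and let $L=Rc\times R$. The hypothesis gives $N+L=E\times R$.

We check that $(rc,\beta)\mapsto rv-\beta$ is nonnegative on $N\cap L$. For $r>0$ this follows from the definition of $v$. For $r\le0$, add $(1-r)(c,\beta_0)\in N$, where $\beta_0<v$. This gives $\beta+(1-r)\beta_0\le v$, and we let $\beta_0\to v$.

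The extension provided by Theorem 1.1 has the form $(y,\beta)\mapsto y'x-\beta$, with $x\in F$ and $c'x=v$. So $F^*\ne\varnothing$ and $v(\mathrm P)=v(\mathrm D)$. Finally, for each $j$ there is $\varepsilon>0$ with $c\pm\varepsilon e_j\in M$. The functions $c'x\pm\varepsilon x_j$ are then bounded below on $F$, and $x_j$ is bounded on $F^*$. □

THEOREM 4.2. *Let $G$ be a connected graph. The following statements are equivalent, where* (II) *and* (III) *are asserted for all consistent systems carried by $G$ and all $c\in E$*:

(I) $G$ *contains no heavy ray.*

(II) $F^*$ *is bounded if, and only if,* $c\in\operatorname{core}M$.

(III) *If $F^*$ is bounded, then $v(\mathrm P)=v(\mathrm D)$.*

*Proof.* (I) → (II) By Lemma 4.1, we need only treat the case of bounded $F^*$. Then the system $\{a_t'x\ge0,\ t\in T;\ -c'x\ge0\}$ has no nonzero solution. It is carried by the graph obtained from $G$ by adding an edge between every two vertices of $\operatorname{supp}c$. This graph has no heavy ray, since a tail of one would miss $\operatorname{supp}c$ and be a heavy ray of $G$.

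Theorem 2.6 gives $M+R_+(-c)=E$. In particular $c\in M$. For each $y\in E$ we then have $y+rc\in M$ for all large $r$, so that $c\in\operatorname{core}M$.

(II) → (III) This follows from Lemma 4.1.

(III) → (I) Suppose that $G$ has a heavy ray. Fix $j$, append $-x_j\ge-1$ to the system of Theorem 2.1, and take $c=-e_j$. Then $F^*=\{0\}$ and $v(\mathrm P)=0$. The new inequality gives $v(\mathrm D)\ge-1$. Every finite subsystem has a solution with $x_j=1$, so $v(\mathrm D)=-1$. □

*Remark.* By ordinary linear programming duality, $v(\mathrm D)$ is the supremum of the values of the finite subproblems of a consistent (P). Consider the staircase programs of Corollary 2.6.1 with $\liminf|J_k|<\infty$ and an objective of finite support. Whenever the optimal set is nonempty and bounded, their value is approximated by finite subproblems. No explicit bounds on the variables are needed among the constraints.

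## 5. MULTIPLIERS OF INFINITE SUPPORT

If each variable occurs in finitely many inequalities, then $\sum_t\lambda_ta_t$ is defined coordinatewise for every $\lambda\in R^T$. As is usual in infinite horizon programming [15], one can then replace $\Lambda$ by the larger set

$$\widetilde\Lambda=\Big\{\lambda\in R_+^T:\sum_t\lambda_ta_t=c\Big\}.$$

One might suspect that the failure of Clark's theorem is caused by the finite support of Haar's multipliers. The next example rules this out.

THEOREM 5.1. *There are a countable homogeneous system, with finitely many variables in each inequality and each variable in finitely many inequalities, and a vector $c\in E\setminus\{0\}$, such that both $F$ and $\widetilde\Lambda$ are singletons.*

*Proof.* Let $T=\mathbb Z\times\{0,1,2,\dots\}$, and call $i$ the *level* of $(i,k)$. Put $\varepsilon_i=1$ for odd $i$ and $\varepsilon_i=-1$ for even $i$. For $i\in\mathbb Z$ and $k\ge1$ we first construct vectors

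$$u^{i,k}=\delta_{(i,k)}-\delta_{(i,0)}+k\,\delta_{(i+2\varepsilon_i,0)}+z^{i,k}.\tag{5.1}$$

Here $z^{i,k}\in R_+^{(T)}$ is to be supported on the levels $i+\varepsilon_i,\ i+3\varepsilon_i,\dots$ and positive at $(i+\varepsilon_i,0),\dots,(i+\varepsilon_i,k)$. We call $u^{i,k}$ *even* or *odd* according to the parity of $i$, and we require every even vector to be orthogonal to every odd one.

Enumerate the pairs $(i,k)$ and suppose that the earlier vectors have been defined. Let $i$ be even; the other case is symmetric. The vector $u^{i,k}$ will be supported on levels $\le i$, while an earlier odd vector $u^{l,m}$ is supported on levels $\ge l$. Only $l<i$ needs attention.

Define $z=z^{i,k}$ successively on the levels $l=i-1,i-3,\dots$. On level $l$ the vector $u^{l,m}$ equals $\delta_{(l,m)}-\delta_{(l,0)}$. Orthogonality to it therefore reads

$$z_{(l,m)}-z_{(l,0)}=\beta_{l,m},$$

where $\beta_{l,m}$ depends only on entries of $u^{i,k}$ above level $l$, which are already fixed. There are finitely many such equations, with distinct $m$. Taking $z_{(l,0)}$ large solves them in positive numbers. Set the still undefined entries among $(i-1,0),\dots,(i-1,k)$ equal to $1$, and all other entries equal to $0$. Only finitely many levels carry an equation, so $z$ has finite support.

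Suppose now that $s\in R_+^T$ is orthogonal to all $u^{i,k}$ with $k\ge2$ and $i$ of one parity. By (5.1), $k\,s_{(i+2\varepsilon_i,0)}\le s_{(i,0)}$ for all $k\ge2$. Hence $s_{(i,0)}=0$ for every $i$ of that parity. As the only negative entry of $u^{i,k}$ is at $(i,0)$, the vector $s$ vanishes on the support of each vector of that parity to which it is orthogonal. Inspecting the supports, we obtain:

(a) if $s\in R_+^T$ is orthogonal to all even vectors, then $s=0$;

(b) if $s\in R_+^T$ is orthogonal to all odd vectors other than $u^{1,1}$, then $s$ is a multiple of $\delta_{(1,1)}$.

Let $V$ be the span of the odd vectors. It has infinite dimension, since $u^{i,k}$, for odd $i$, is the only odd vector which is nonzero at $(i,k)$. We next construct a basis $v^1,v^2,\dots$ of $V$ and a biorthogonal sequence $\phi^1,\phi^2,\dots$ in $R^{(T)}$, such that each $t$ lies in the support of only finitely many $v^j$. The method is Mackey's back-and-forth construction of dual bases [12].

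After $n$ steps, let $V_n$ consist of the vectors of $V$ orthogonal to $\phi^1,\dots,\phi^n$, so that $V=\operatorname{span}\{v^1,\dots,v^n\}\oplus V_n$. Given $v\in V_n$ and $\psi\in R^{(T)}$ with $\psi'v=1$, put

$$v^{n+1}=v,\qquad\phi^{n+1}=\psi-\sum_{j\le n}(\psi'v^j)\phi^j.$$

This preserves biorthogonality, and $V_{n+1}=\{y\in V_n:\psi'y=0\}$. For even $n$, take as $v$ the component in $V_n$ of the first odd vector outside $\operatorname{span}\{v^1,\dots,v^n\}$. For odd $n$, take $\psi=\delta_t$, where $t$ is the first index, in a fixed enumeration of $T$, at which some vector of $V_n$ is nonzero. The first rule makes the $v^j$ span $V$. The second makes each coordinate vanish on $V_n$ for large $n$, and hence on all later $v^j$.

Finally let $J=\{1,2,\dots\}$, $a_t=(v_t^j)_{j\in J}$, $b_t=0$ and $c=a_{(1,1)}$. The coefficient matrix is row- and column-finite, and $c\ne0$ because $u^{1,1}\in V$.

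Let $x\in F$ and $s=(a_t'x)_{t\in T}\ge0$. For every $w\in R^{(T)}$ we have $w's=\sum_jx_j\,w'v^j$, all sums being finite. Thus $s$ is orthogonal to the even vectors, and $s=0$ by (a). Taking $w=\phi^j$ gives $x_j=0$. Hence $F=\{0\}$.

If $\lambda\in\widetilde\Lambda$, then $\lambda-\delta_{(1,1)}$ is orthogonal to $V$. So $\lambda$ is orthogonal to every odd vector other than $u^{1,1}$, and by (b) it is a multiple of $\delta_{(1,1)}$. As $c\ne0$, we conclude that $\widetilde\Lambda=\{\delta_{(1,1)}\}$. □

*Remark.* The positive half of Theorem 2.6 remains valid for $\widetilde\Lambda$, because $\widetilde\Lambda+\Lambda_0\subset\widetilde\Lambda$. Every graph carrying the system of Theorem 5.1 therefore contains a heavy ray. We do not assert that every graph with a heavy ray carries such a system.

## REFERENCES

1. A. BASU, K. MARTIN, AND C. T. RYAN, Projection: A unified approach to semi-infinite linear programs and duality in convex programming, *Math. Oper. Res.* **40** (2015), 146–170.
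2. F. E. CLARK, Remark on the constraint sets in linear programming, *Amer. Math. Monthly* **68** (1961), 351–352.
3. R. DIESTEL, "Graph Theory," 5th ed., Springer, Berlin, 2017.
4. R. J. DUFFIN, Clark's theorem on linear programs holds for convex programs, *Proc. Nat. Acad. Sci. U.S.A.* **75** (1978), 1624–1626.
5. U. ECKHARDT, Theorems on the dimension of convex sets, *Linear Algebra Appl.* **12** (1975), 63–76.
6. M. A. GOBERNA, Boundedness relations in linear semi-infinite programming, *Adv. in Appl. Math.* **8** (1987), 53–68.
7. R. HALIN, Über die Maximalzahl fremder unendlicher Wege in Graphen, *Math. Nachr.* **30** (1965), 63–85.
8. R. HALIN, Simplicial decompositions of infinite graphs, *Ann. Discrete Math.* **3** (1978), 93–109.
9. D. F. KARNEY, Clark's theorem for semi-infinite convex programs, *Adv. in Appl. Math.* **2** (1981), 7–12.
10. V. L. KLEE, Convex sets in linear spaces, *Duke Math. J.* **18** (1951), 443–466.
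11. K. O. KORTANEK AND H. M. STROJWAS, On constraint sets of infinite linear programs over ordered fields, *Math. Programming* **33** (1985), 146–161.
12. G. W. MACKEY, On infinite-dimensional linear spaces, *Trans. Amer. Math. Soc.* **57** (1945), 155–207.
13. M. RIESZ, Sur le problème des moments. Troisième note, *Ark. Mat. Astr. Fys.* **17**, No. 16 (1923).
14. H. E. ROMEIJN AND R. L. SMITH, Shadow prices in infinite-dimensional linear programming, *Math. Oper. Res.* **23** (1998), 239–256.
15. H. E. ROMEIJN, R. L. SMITH, AND J. C. BEAN, Duality in infinite dimensional linear programming, *Math. Programming* **53** (1992), 79–97.
16. A. C. WILLIAMS, Boundedness relations for linear constraint sets, *Linear Algebra Appl.* **3** (1970), 129–141.
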